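# The price of a gain in decision-based model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model-selection method gains on the true model when a simplified model is correct, and may lose otherwise. We ask how small the worst-case loss can be for a given gain. We consider two models: a Gaussian model with known isotropic covariance, and a linear simplification, fitted by least squares, that keeps $p$ parameters and omits $m$. For the quadratic reward of den Boer and Sierag (2021), we determine the smallest loss over all methods up to a universal constant, for every $m$ and every gain below the maximum. AIC is optimal up to a constant at its own level of gain. As $m$ grows, their method DBMS can be improved by exponential factors in gain and loss simultaneously. We also consider rewards that are affine in the parameter and have regret of quadratic order. For this class we determine the exponent of the best possible gain as the permitted loss vanishes. The gain decays polynomially if $p<m+2$, and only logarithmically otherwise.

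*Keywords:* Model selection, Data-driven optimization, Lower bounds, Preliminary tests

## 1. Introduction

### 1.1. Motivation

A decision maker with a correct but complex model can always ignore simpler alternatives. If she uses a model-selection method instead, she hopes to profit when a simplified model is adequate, and accepts some harm when it is not.

Den Boer and Sierag (2021) propose a resampling method for this purpose, called DBMS. They summarize their experiments by two numbers, both measured against the true model. In their newsvendor study, DBMS gains up to 1.4% when the simplified model is correct, and loses up to 0.6% when it is not. For cross-validation the numbers are 3.6% and 3.9%. Neither method wins, and the authors ask for worst-case guarantees together with lower bounds that hold for every method.

Their comparison raises a concrete question: which pairs of gain and loss are attainable? Without an answer, one cannot tell whether the modest gain of DBMS is the unavoidable price of its small loss.

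### 1.2. Literature

*Preliminary tests.* With a quadratic reward, choosing between two least-squares fits is the classical pretest problem (Judge & Bock, 1978). Sawa and Hiromatsu (1973) and Brook (1976) optimize the critical value of a threshold test. The closest result that covers all methods is due to Kempthorne (1984): under squared prediction error, no variable-selection procedure dominates another. Every gain therefore has some price. We determine this price, and find that optimizing a threshold does not in general attain it.

*Doing well at a point.* Hodges and Lehmann (1952) and Bickel (1983, 1984) trade performance under a restricted model against worst-case risk. Recent work in this tradition includes de Chaisemartin and D'Haultfœuille (2020), who compare largest gains with largest losses, and Armstrong, Kline, and Sun (2024). These authors allow estimates to be combined. Under quadratic loss, a gain is then free once three parameters are omitted (James & Stein, 1961). A model-selection method must implement one of the two decisions unchanged.

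*Data-driven optimization.* Gupta, Huang, and Rusmevichientong (2021) and Iyengar, Lam, and Wang (2023) select decisions by correcting their in-sample performance. Basu, Nguyen, and Sun (2019) study the admissibility of sample-average decisions. To our knowledge, the optimal trade-off studied here has not been determined in any of these streams.

*Techniques.* Our lower bounds average over prior distributions, and Section 4.1 uses slowly varying priors in the manner of Blyth (1951) and Brown (1971). The method of Section 3.3 makes an unbiased estimate of its gain vanish on a region. DasGupta and Strawderman (1997) use this idea for shrinkage estimators.

### 1.3. Contributions

We work throughout with the two Gaussian models of Section 2, with the variance scaled to one.

Our main result concerns the quadratic reward. Let $H$ be the chi-square distribution function with $m+2$ degrees of freedom. Every gain strictly between zero and the maximum $m$ equals $mH(\tau)$ for some $\tau>0$. We prove that the smallest worst-case loss compatible with this gain satisfies

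$$L^*(\tau)\asymp \sqrt m\,H(\tau/2)+(\tau-2m)^+, \tag{1}$$

with constants independent of $p$, $m$ and $\tau$. This has three consequences.

- The best possible ratio of gain to loss is of order $\sqrt m\,2^{m/2}$.
- AIC attains (1) at $\tau=2m$. For a fixed fraction of the maximal gain, however, the threshold test loses exponentially more than necessary as $m\to\infty$.
- On the exponential scale, DBMS gains about $0.894^m$ and loses at least about $0.823^m$. An explicit method gains about $0.946^m$ or more, and loses about $0.777^m$.

For fixed $m$, (1) says that a small loss $\varepsilon$ buys a gain of order $\varepsilon$. Our second result shows that constraints on the decision can change this. Over the regular decision problems defined in Section 4, with $p,m\ge1$ fixed, the best possible gain as $\varepsilon\downarrow0$ is $\Psi(\varepsilon)^{1+o(1)}$, where

$$\Psi(\varepsilon):=\begin{cases}\varepsilon^{\,1-p/(m+2)}&\text{if }p<m+2,\\ (\log(1/\varepsilon))^{-2(m+1)}&\text{if }p=m+2,\\ (\log(1/\varepsilon))^{-(m+1)}&\text{if }p>m+2.\end{cases} \tag{2}$$

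The upper bound holds in every regular problem, and a quadratic reward with a conic constraint attains it.

### 1.4. Organization of the paper

Section 2 introduces the framework. Section 3 proves (1) and compares it with existing methods. Section 4 establishes the rates (2), and Section 5 concludes.

## 2. Gains and losses of model selection

### 2.1. Mathematical framework

A decision $x\in\mathcal X$ earns expected reward $r(x,\theta)$, where $\theta\in\mathbb R^d$ is unknown. A measurable, exact optimization algorithm $\chi$ maps each $\theta$ to a maximizer of $r(\cdot,\theta)$.

The true model $M^{(0)}$ leaves $\theta$ unrestricted. Its estimate $Z\sim N(\theta,vI_d)$ is sufficient for the data, and $v$ is known. We take $v=1$. For other values, all gains and losses below should be read in units of $v$.

The simplified model $M^{(1)}$ restricts $\theta$ to an affine subspace $\Theta^{(1)}$ of dimension $p=d-m$, where $m\ge1$. Its estimate is the orthogonal projection $PZ$. We choose coordinates in $\mathbb R^p\times\mathbb R^m$ such that

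$$\theta=(\eta,\sigma),\qquad Z=(Y,S),\qquad PZ=(Y,0).$$

The two models suggest the decisions $x^{(0)}=\chi(Z)$ and $x^{(1)}=\chi(PZ)$.

### 2.2. Performance criteria

A *method* is a measurable function $q:\mathbb R^d\to[0,1]$, where $q(Z)$ is the probability of selecting $M^{(1)}$. By sufficiency, this covers procedures that use the raw data or extra randomness, such as cross-validation and DBMS. The expected advantage of $q$ over the true model is

$$\Delta_q(\theta):=\mathbb E_\theta\big[q(Z)\big(r(x^{(1)},\theta)-r(x^{(0)},\theta)\big)\big].$$

Its *gain* and its *loss* are

$$G(q):=\sup_{\theta\in\Theta^{(1)}}\Delta_q(\theta),\qquad L(q):=\sup_{\theta\in\mathbb R^d}\big(-\Delta_q(\theta)\big)^+ .$$

We write $\varphi$ for the standard normal density in any dimension, and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line.

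## 3. Analysis of the quadratic example

Let $\mathcal X=\mathbb R^d$ and $r(x,\theta)=-|x-\theta|^2$. For $d=m=1$, this is the example in Section 3.1.2 of den Boer and Sierag (2021). We have

$$\Delta_q(\theta)=\mathbb E_\theta\big[q(Z)(|S|^2-2\sigma\cdot S)\big].$$

Define $L^*(\tau):=\inf\{L(q):G(q)\ge mH(\tau)\}$. In this section $c$ and $C$ are universal.

### 3.1. An expression for the advantage

Call a method *radial* if it depends only on $u=|S|^2/4$, and then write it as $q(u)$. Its advantage depends only on $\lambda:=|\sigma|^2/2$. Put

$$k:=m/2,\quad t:=\tau/4,\quad \gamma_a(x):=\frac{x^{a-1}e^{-x}}{\Gamma(a)},\quad \pi_j(u):=\frac{u^je^{-u}}{j!}.$$

Let $g:=\gamma_{k+1}$, with distribution function $F$. Then $H(\tau)=F(2t)$ and $H(\tau/2)=F(t)$. The density $g$ increases on $(0,k)$ and decreases afterwards. Stirling's formula gives $g\ge c/\sqrt k$ on $[k,k+\sqrt k]$, and the central limit theorem gives $F(k)\ge c$.

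We also need the probability densities

$$f_u(x):=\sum_{j\ge0}\pi_j(u)\gamma_{k+j}(x),\qquad h_u(x):=\sum_{j\ge0}\pi_j(u)\gamma_{k+1+j}(x).$$

Termwise differentiation shows that

$$f_u-h_u=\partial_xh_u=-\partial_uf_u. \tag{3}$$

The first formula below is a form of the classical pretest risk formula (Judge & Bock, 1978).

**Proposition 1.** *Let $q$ be radial, and let $V_j$ have density $\gamma_{k+j}$. Then*

$$\Delta_q=2\sum_{j\ge0}\pi_j(\lambda)\,\mathbb E[(V_j-2j)q(V_j/2)], \tag{4}$$

$$\gamma_k(\lambda)\Delta_q=4m\int_0^\infty q(u)g(u)\big(f_u(2\lambda)-h_u(2\lambda)\big)\,du\quad(\lambda>0), \tag{5}$$

$$G(q)=m2^{k+1}\int_0^\infty q(u)g(u)e^{-u}\,du. \tag{6}$$

**Proof.** The variable $|S|^2/2$ is a mixture of the $V_j$ with weights $\pi_j(\lambda)$. Differentiating the normal density in $\sigma$ gives

$$\mathbb E[q\,\sigma\cdot S]=2\lambda(\partial_\lambda+1)\mathbb E[q]=2\sum_j j\pi_j(\lambda)\mathbb E[q(V_j/2)].$$

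This proves (4), and $\lambda=0$ gives (6). Direct substitution shows that

$$\gamma_k(\lambda)\pi_j(\lambda)\gamma_{k+j}(2u)=\gamma_k(u)\pi_j(u)\gamma_{k+j}(2\lambda). \tag{7}$$

Hence (4) can be written as

$$\gamma_k(\lambda)\Delta_q=8\int_0^\infty q(u)\gamma_k(u)\sum_j(u-j)\pi_j(u)\gamma_{k+j}(2\lambda)\,du.$$

Now (5) follows from $j\pi_j(u)=u\pi_{j-1}(u)$ and $u\gamma_k(u)=kg(u)$. □

In particular, the *threshold method* $q_\tau:=\mathbf 1\{|S|^2\le\tau\}$ has gain $mH(\tau)$.

### 3.2. A lower bound for all methods

If $\sigma$ is drawn from $N(0,I_m)$, then $\mathbb E[\sigma\mid S]=S/2$, so every method has average advantage zero. This explains Kempthorne's theorem in our setting. We obtain a sharp bound by removing a ball from this prior.

**Proposition 2.** *For all $p\ge0$, $m\ge1$ and $\tau>0$,*

$$L^*(\tau)\ge c\big(\sqrt m\,H(\tau/2)+(\tau-2m)^+\big).$$

**Proof.** Given $q$ and $\eta$, average $q$ over $Y\sim N(\eta,I_p)$ and over rotations of $S$. The result is a radial method with gain $\Delta_q(\eta,0)$ and loss at most $L(q)$. Since the asserted bound is continuous in $\tau$, it suffices to treat radial $q$ with $G(q)\ge mH(\tau)$. Write $L=L(q)$.

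Integrating (5) over $\lambda>x/2$ and using (3), we obtain

$$2m\int_0^\infty q(u)g(u)h_u(x)\,du\le L\qquad\text{for all }x>0.$$

The density $h_u$ has mean $k+1+u$ and variance $k+1+2u$. Let $0\le a<b$. By Chebyshev's inequality, a single interval of length $b-a+4\sqrt{k+1+2b}$ carries mass at least $3/4$ under every $h_u$ with $u\in[a,b]$. Integrating $x$ over this interval gives

$$\int_a^b qg\le\frac Lm\Big(b-a+4\sqrt{k+1+2b}\Big). \tag{8}$$

On the other hand, (6) and $G(q)\ge G(q_\tau)$ imply

$$\int_0^t(1-q)g\le\int_0^t(1-q)g\,e^{t-u}du\le\int_t^\infty qg\,e^{t-u}du. \tag{9}$$

Suppose that $t\le k$, and let $a=(t-\sqrt k)^+$. By (8) and (9),

$$F(t)-F(a)\le\int_a^tqg+\sum_{i\ge0}e^{-i}\int_{t+i}^{t+i+1}qg\le\frac{CL}{\sqrt m}.$$

For $\sqrt k<u\le k$ we have

$$\frac{g(u-\sqrt k)}{g(u)}\le(1-k^{-1/2})^ke^{\sqrt k}\le e^{-1/2}.$$

Thus $F(a)\le e^{-1/2}F(t)$, and $L\ge c\sqrt m\,F(t)$ as required.

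Now suppose that $t>k$. The previous case, applied at $k$, gives $L\ge c\sqrt m$. It remains to prove $L\ge c(t-k)$ when $t>k+8\sqrt k$. Since $g$ decreases beyond $k$, (9) implies $\int_k^t(1-q)\le1$.

Let $\beta=t/(k+\sqrt k)$, and draw $\sigma$ from $N(0,(2\beta-1)I_m)$. Then $S\sim N(0,2\beta I_m)$ and $\mathbb E[2\sigma\cdot S-|S|^2\mid S]=(1-1/\beta)|S|^2$. Consequently,

$$L\ge4k(\beta-1)\int_k^{k+\sqrt k}q(\beta u)g(u)\,du\ge c\,k(\beta-1)\Big(1-\frac1{\beta\sqrt k}\Big).$$

Here $\beta\sqrt k\ge2$ and $k(\beta-1)\ge c(t-k)$, which completes the proof. □

### 3.3. A method that attains the bound

A threshold method is hurt by parameter values that are too large for $M^{(1)}$ but occasionally produce a small $|S|$. We offset this harm by sometimes selecting $M^{(1)}$ at larger values of $|S|$, where those parameter values benefit from it.

To find the right probability, note that Gaussian integration by parts gives $\Delta_q=\mathbb E[2\operatorname{div}(qS)-q|S|^2]$ for smooth, compactly supported $q$. The integrand vanishes wherever $q$ is proportional to $|S|^{-m}e^{|S|^2/4}$, that is, to $1/g(u)$. We follow this profile down to its minimum at $|S|^2=2m$, and stop there.

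Let $\omega:=\sqrt{k+1}$. For $0<t\le k-5\omega$, put $\alpha:=k/t-1$ and

$$q^*(u):=\mathbf 1\{u\le t\}+\frac{\kappa}{g(u)}\mathbf 1\{t+\omega\le u\le k\},\qquad \kappa:=\frac{5g(t)}{\alpha\omega}. \tag{10}$$

Since $\alpha\omega\ge5\omega^2/k\ge5$, we have $\kappa\le g(t)$. Hence $q^*$ takes values in $[0,1]$.

**Proposition 3.** *For all $p\ge0$, $m\ge1$ and $\tau>0$,*

$$L^*(\tau)\le C\big(\sqrt m\,H(\tau/2)+(\tau-2m)^+\big).$$

*The bound is achieved by $q^*$ if $t\le k-5\omega$, and by $q_\tau$ if $\tau\ge2m$.*

**Proof.** We start with thresholds. For $n=k+j$,

$$x\gamma_n(x)=\mathbb E[(n-V_j)\mathbf 1\{V_j\le x\}]\le\sqrt n.$$

Since $\gamma_{n+1}(x)/\gamma_n(x)=x/n$, the left side is maximized at some $n\le k+x+1$. Therefore

$$\sup_{j\ge0}x\gamma_{k+j}(x)\le\sqrt{k+x+1}. \tag{11}$$

Substituting $2j-V_j=2(n-V_j)+(V_j-2k)$ in (4) gives

$$L(q_\tau)\le4\sqrt{k+2t+1}+4(t-k)^+\le C\big(\sqrt m+(t-k)^+\big).$$

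This settles $t\ge k$. By the central limit theorem, there is a universal $k_0$ with $F(k-5\omega)\ge c$ for $k\ge k_0$. The same bound thus settles $t>k-5\omega$ when $k\ge k_0$.

If $k<k_0$ and $t<k$, use the method $(F(2t)/F(2k))\,q_{2m}$. It has gain $mF(2t)$ and loss at most $C\sqrt m\,F(2t)$. This suffices, because $F(2t)\le2^{k+1}F(t)$.

It remains to treat $t\le k-5\omega$. Clearly $G(q^*)\ge G(q_\tau)$. To bound the loss we use the following claim, proved below.

Claim. For all $x>0$, $u\ge0$ and $w\ge\omega$,

$$h_u(x)-f_u(x)\le\frac2\omega e^{w^2/(2\omega^2)}f_{u+w}(x).$$

For $0\le y<t$, the inequality $k/t^2\ge1/\omega^2$ gives

$$g(t-y)=g(t)(1-y/t)^ke^y\le g(t)e^{-\alpha y-y^2/(2\omega^2)}.$$

Apply the claim with $u=t-y$ and $w=y+\omega$. Since $\alpha-1/\omega\ge4\alpha/5$,

$$\int_0^tg(u)(h_u-f_u)\,du\le\frac{2g(t)}\omega f_{t+\omega}\int_0^\infty e^{1/2-(\alpha-1/\omega)y}dy\le\kappa f_{t+\omega}.$$

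By (3), the second term of (10) contributes exactly $\kappa(f_{t+\omega}-f_k)$ to the integral in (5). Combining the two terms and using (7), we find

$$\Delta_{q^*}\ge-4m\kappa\frac{f_k(2\lambda)}{\gamma_k(\lambda)}=-4m\kappa\frac{f_\lambda(2k)}{\gamma_k(k)}\ge-Cm\kappa.$$

The last step uses (11) and $\gamma_k(k)=g(k)\ge c/\sqrt k$. Finally, for $u\le t$,

$$\frac{d}{du}\frac{ug(u)}{k-u}=g(u)\Big(1+\frac k{(k-u)^2}\Big)\le2g(u).$$

Hence $g(t)/\alpha\le2F(t)$, so that $\kappa\le10F(t)/\omega$ and $L(q^*)\le C\sqrt m\,F(t)$.

Proof of Claim. Fix $x$, and let $\phi(u)=e^uf_u(x)=\sum_ju^j\gamma_{k+j}(x)/j!$. For $n\ge k$,

$$\gamma_{n+1}^2=\frac{n+1}n\gamma_n\gamma_{n+2}\le\frac{k+1}k\gamma_n\gamma_{n+2}.$$

The Cauchy–Schwarz inequality gives $(\phi')^2\le\frac{k+1}k\phi\phi''$, which means that $\phi^{1/\omega^2}$ is convex. Let $R=\phi'(u)/\phi(u)=h_u(x)/f_u(x)$. If $R\le1$ there is nothing to prove. Otherwise, the tangent line at $u$ yields

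$$\frac{f_{u+w}(x)}{f_u(x)}\ge e^{-w}\Big(1+\frac{Rw}{\omega^2}\Big)^{\omega^2}=e^{-w}\Big(1+\frac w{\omega^2}\Big)^{\omega^2}\Big(1+\frac{(R-1)w}{\omega^2+w}\Big)^{\omega^2}.$$

The product of the first two factors is at least $e^{-w^2/(2\omega^2)}$. By Bernoulli's inequality and $w\ge\omega\ge1$, the third is at least $(R-1)\omega/2$. This proves the claim. □

Propositions 2 and 3 establish (1). The ratio $H(\tau)/H(\tau/2)$ is at most $2^{k+1}$, and tends to this value as $\tau\downarrow0$. It follows that

$$\sup_{q:\,G(q)>0}\frac{G(q)}{L(q)}\asymp\sqrt m\,2^{m/2}.$$

### 3.4. Comparison with AIC, thresholds, and DBMS

With known variance, AIC is the threshold method $q_{2m}$. Its loss is therefore within a universal constant of the smallest loss compatible with its gain.

DBMS draws a resampled estimate $\theta_r\sim N(Z,I_d)$, and selects $M^{(1)}$ if $r(x^{(1)},\theta_r)>r(x^{(0)},\theta_r)$. Thus $q_{\rm DBMS}=\Phi(-|S|/2)$ almost everywhere. The next result shows that both DBMS and thresholds near $m$ are far from optimal when $m$ is large.

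**Proposition 4.** *Let $m\to\infty$.*

*(i) Fix $\rho\in(0,1)$, and choose $\tau$ such that $G(q_\tau)=\rho m$. Then*

$$\lim L^*(\tau)^{1/m}=\frac{e^{1/4}}{\sqrt2}\approx0.908,\qquad\liminf L(q_\tau)^{1/m}\ge e^{1/8}\sqrt{2/3}\approx0.925.$$

*(ii) For DBMS,*

$$\lim G^{1/m}=\sqrt{4/5}\approx0.894,\qquad\liminf L^{1/m}\ge e^{-1/12}\sqrt{4/5}\approx0.823.$$

*(iii) For $q^*$ with $\tau=0.6m$,*

$$\liminf G^{1/m}\ge\sqrt{0.6e^{0.4}}\approx0.946,\qquad\lim L^{1/m}=\sqrt{0.3e^{0.7}}\approx0.777.$$

**Proof.** By Cramér's theorem, $H(\tau)^{2/m}\to xe^{1-x}$ whenever $\tau/m\to x\in(0,1)$. Together with Propositions 2 and 3, this proves (iii). It also proves the first part of (i), where $\tau/m\to1$.

For the second part, fix $b\in(0,2/3)$, let $a=\sqrt{1-b}/b$, and take $\sigma=(a\sqrt m,0,\ldots,0)$. The pair $\big(S_1/\sqrt m,\,(|S|^2-S_1^2)/m\big)$ satisfies a large deviation principle with rate function

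$$I(y_1,y_2)=\tfrac12\big((y_1-a)^2+y_2-1-\log y_2\big).$$

On $\{y_1^2+y_2\le1\}$, this strictly convex function has the unique minimizer $(ab,b)$. Hence $\{|S|^2\le\tau\}$ has probability $e^{-mI(ab,b)+o(m)}$, and conditionally on this event the pair converges in probability to $(ab,b)$.

On the same event, $(2\sigma\cdot S-|S|^2)/m$ is bounded, and its conditional limit is $2/b-3>0$. Thus $L(q_\tau)\ge e^{-mI(ab,b)+o(m)}$. As $b\uparrow2/3$, $I(ab,b)$ tends to $\frac12\log\frac32-\frac18$.

For (ii), write $\Phi(-x/2)=e^{-x^2/8}\mu(x)$. By Mills' ratio, $x\mu(x)$ is bounded and has a positive limit as $x\to\infty$. Completing the square gives

$$\Delta_{q_{\rm DBMS}}=(4/5)^{m/2}e^{-|\sigma|^2/10}\,\mathbb E\big[\mu(|W|)(|W|^2-2\sigma\cdot W)\big],$$

where $W\sim N(\frac45\sigma,\frac45I_m)$. Let $|\sigma|^2=a^2m$. By the law of large numbers and uniform integrability, the expectation divided by $\sqrt m$ converges to a positive multiple of $\frac45-\frac{24}{25}a^2$. Taking $a=0$ gives the gain, and letting $a^2\downarrow5/6$ gives the loss. □

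## 4. More general decision problems

In Section 3 the quality of a decision coincides with the quality of an estimate. We now drop this property. Let

$$\ell(\theta,\theta'):=r(\chi(\theta),\theta)-r(\chi(\theta'),\theta).$$

Call a decision problem *regular* if $r(x,\theta)=\theta\cdot a(x)+r_1(x)+r_2(\theta)$ for measurable $a,r_1,r_2$, and if there are $c_0,c_1>0$ such that

$$c_0|\theta-\theta'|^2\le\ell(\theta,\theta')\le c_1|\theta-\theta'|^2\qquad\text{for all }\theta,\theta'.$$

The lower inequality is the growth condition in Section 3.1.1 of den Boer and Sierag (2021), with exponent two. From now on $p\ge1$, and constants may depend on $p,m,c_0,c_1$.

For $z=(y,s)$, let $D(z):=a(\chi(Pz))-a(\chi(z))$. Then

$$r(\chi(Pz),\theta)-r(\chi(z),\theta)=(\theta-z)\cdot D(z)-\ell(z,Pz). \tag{12}$$

The left side is at most $\ell(\theta,z)$, with equality at $\theta=Pz$. Taking $\theta=Pz$, and then $\theta=z+|s|D(z)/|D(z)|$ when $D(z)\neq0$, gives

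$$2c_0|s|^2\le-(0,s)\cdot D(z)\le2c_1|s|^2,\qquad|D(z)|\le2c_1|s|. \tag{13}$$

### 4.1. A bound for all regular problems

**Proposition 5.** *For every $\zeta\in(0,1)$ there are $C_\zeta,\varepsilon_0>0$ with the following property. In every regular problem with constants $c_0,c_1$, and for all $\varepsilon\in(0,\varepsilon_0]$,*

$$L(q)\le\varepsilon\quad\Longrightarrow\quad G(q)\le C_\zeta\Psi(\varepsilon)^{1-\zeta}.$$

*In particular, every method with positive gain has positive loss.*

**Proof.** Any point of $\Theta^{(1)}$ can serve as the origin, so it suffices to bound $\Delta_q(0)$.

Let $N(x)$ be the average of $e^{x\xi_1}$ over unit vectors $\xi\in\mathbb R^m$. The function $N'/(1+N)$ is continuous and positive on $(0,\infty)$. It behaves as $x/(2m)$ at zero and tends to one at infinity, so it is at least $c\min(x,1)$.

Put $\rho=2c_1/c_0$ and $b=\rho/(1+\rho)$, and let $\varphi_\rho$ be the density of $N(0,\rho I_m)$. For $A,R\ge1$ and $\alpha\in[0,1]$, consider the unnormalized prior $\nu(\theta)=\nu_1(\eta)\nu_2(\sigma)$, where

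$$\nu_1(\eta)=(1+|\eta|)^{-\alpha}e^{-|\eta|/R},\qquad\nu_2(\sigma)=\varphi_\rho(\sigma)\big(1+e^{-bA/2}N(\sqrt A|\sigma|)\big).$$

Its mass is at most $CR^pe^{\rho A}$, and $\nu\ge c$ on the unit ball $B\subset\mathbb R^d$. The marginal density of $Z$ is $M_1(y)M_2(s)$, with

$$M_1=\nu_1*\varphi,\qquad M_2(s)=\varphi_{1+\rho}(s)\big(1+N(b\sqrt A|s|)\big).$$

The posterior mean of $\theta-z$ is $(u(y),\nabla\log M_2(s))$, where

$$u(y):=\nabla\log M_1(y)=\mathbb E[\nabla\log\nu_1(\eta)\mid y].$$

Note that $|u|\le2$. By (13), the posterior mean of (12) is at most

$$2c_1|u||s|+\frac{2c_1}{1+\rho}|s|^2-c|s|\min(A|s|,\sqrt A)-c_0|s|^2.$$

The second and fourth terms have a nonpositive sum. If $A$ exceeds a constant $A_0$, the expression can therefore be positive only where $|s|\le C|u|/A$. There it is at most $C|u|^2/A$, and $M_2\le C$. Integrating over $s$ and applying Jensen's inequality gives

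$$\int\Delta_q\,\nu\le CA^{-(m+1)}\int|u|^{m+2}M_1\le CA^{-(m+1)}\mathcal I,$$

where $\mathcal I:=\int|\nabla\log\nu_1|^{m+2}\nu_1$. Since $\Delta_q+\varepsilon\ge0$ everywhere, we conclude that

$$J:=\int_B(\Delta_q+\varepsilon)\le C\big(A^{-(m+1)}\mathcal I+\varepsilon R^pe^{\rho A}\big).$$

For small $\varepsilon$, we choose the parameters as follows.

- If $p<m+2$, take $\alpha=0$, $A=A_0$ and $R=\varepsilon^{-1/(m+2)}$. Then $\mathcal I\le CR^{p-m-2}$, so $J\le C\Psi(\varepsilon)$.
- If $p>m+2$, take $\alpha=0$, $R=1$ and $A=\log(1/\varepsilon)/(2p+2\rho)$. Then $\mathcal I\le C$, so $J\le C\Psi(\varepsilon)$.
- If $p=m+2$, take the same $A$, with $R=e^A$ and $\alpha=(m+1)(\log A)/A$. From $|\nabla\log\nu_1|\le\alpha/(1+|\eta|)+1/R$ we get $\mathcal I\le C(\alpha^{m+1}+R^{-\alpha})$. Hence $J\le C\Psi(\varepsilon)(\log A)^{m+1}$.

It remains to pass from $J$ to the value at the origin. By (12) and (13), each derivative of $\Delta_q$ is bounded on $B$, uniformly in $q$. Fix $j\ge1$, and choose a bounded kernel $K$ on $B$ with $\int KQ=Q(0)$ for all polynomials $Q$ of degree below $j$. Integrate $\Delta_q+\varepsilon$ against $\delta^{-d}K(\cdot/\delta)$. Taylor's theorem gives

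$$\Delta_q(0)+\varepsilon\le C_j(\delta^{-d}J+\delta^j)\qquad(0<\delta\le1).$$

Optimizing over $\delta$ yields $\Delta_q(0)\le2C_jJ^{j/(j+d)}$. Taking $j$ large proves the proposition. □

### 4.2. A constrained problem that attains the bound

*Setting.* Let $\mathcal K=\{(y,z_0)\in\mathbb R^p\times\mathbb R:z_0\ge|y|\}$, and define

$$\mathcal X=\mathbb R^d\times\mathcal K\times(-\infty,0],\qquad E\theta=\big(\theta,(\eta,\sigma_1),\sigma_1\big),\qquad r(x,\theta)=-\tfrac12|x-E\theta|^2.$$

Then $\chi(\theta)$ is the projection of $E\theta$ on the convex cone $\mathcal X$. The first block alone gives $\ell(\theta,\theta')\ge\frac12|\theta-\theta'|^2$. Since projections are nonexpansive,

$$\ell(\theta,\theta')+\ell(\theta',\theta)=E(\theta-\theta')\cdot(\chi(\theta)-\chi(\theta'))\le3|\theta-\theta'|^2.$$

The problem is therefore regular.

The constraints make the decision respond differently to positive and negative values of $s_1$. A method can balance these responses so that their first-order effects in the omitted directions cancel. A beneficial effect in the retained directions remains.

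**Proposition 6.** *In this problem, for all sufficiently small $\varepsilon>0$, there is a method with $L(q)\le\varepsilon$ and*

$$G(q)\ge\begin{cases}c\,\Psi(\varepsilon)(\log(1/\varepsilon))^{-2(m+1)}&\text{if }p<m+2,\\ c\,\Psi(\varepsilon)&\text{if }p\ge m+2.\end{cases}$$

**Proof.** If $|y|>|s_1|$, the projection of $(y,s_1)$ on $\mathcal K$ is $\frac12(|y|+s_1)(y/|y|,1)$. In that case $D(z)$ equals

$$\tilde D(z):=-\Big(\frac{s_1y}{2|y|},\ \big(\tfrac32+\mathbf 1\{s_1<0\}\big)s_1,\ s_2,\ldots,s_m\Big).$$

Take $\delta\in(0,1]$ and $\beta\in[0,1]$ such that $\vartheta:=p-1-\beta(m+1)\ge0$. All constants below are uniform in $\delta$ and $\beta$. Define

$$w(y)=\delta(1+|y|)^{-\beta},\qquad q(z)=\mathbf 1\{|s|_\infty\le w(y)\}\big(1-\tfrac25\mathbf 1\{s_1<0\}\big).$$

Because $\frac35\cdot\frac52=\frac32$, the last $m$ components cancel in the integral

$$\int q(y,s)\tilde D(y,s)\,ds=-(V(y),0),\qquad V(y):=\frac{2^{m-1}}{10}w(y)^{m+1}\frac y{|y|}.$$

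By (12),

$$\Delta_q(\theta)=\int q(z)\big((\theta-z)\cdot D(z)-\ell(z,Pz)\big)\varphi(z-\theta)\,dz.$$

We drop the term $\ell$, and replace $(\theta-z)\varphi(z-\theta)$ by its value at $z=(y,0)$. Let $\Lambda(\sigma):=(1+|\sigma|^2)e^{\delta\sqrt m|\sigma|}$. By (13) and the mean value theorem, the total error is at most

$$C\varphi(\sigma)\Lambda(\sigma)\int w(y)^{m+2}(1+|y-\eta|^2)\varphi(y-\eta)\,dy\le C\varphi(\sigma)\Lambda(\sigma)w(\eta)^{m+2}.$$

Here we used $1+|\eta|\le(1+|y|)(1+|y-\eta|)$.

Next we replace $D$ by $\tilde D$. This affects only $|y|\le\delta$, and costs at most $C\delta^{p+m+1}e^{-|\eta|^2/4}\varphi(\sigma)\Lambda(\sigma)$. Since $p\ge1$, the previous error bound absorbs this term. Therefore

$$\Delta_q(\theta)\ge\varphi(\sigma)\big(T(\eta)-C\Lambda(\sigma)w(\eta)^{m+2}\big), \tag{14}$$

where $T(\eta):=\int(y-\eta)\cdot V(y)\varphi(y-\eta)\,dy$. Clearly $T(0)\ge c\delta^{m+1}$, so $G(q)\ge c\delta^{m+1}$ for small $\delta$.

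If $p\ge2$, then $\operatorname{div}V(y)\ge c\vartheta\,w(y)^{m+1}/(1+|y|)$, and integration by parts gives

$$T(\eta)\ge c\vartheta\,\frac{w(\eta)^{m+1}}{1+|\eta|}.$$

This also holds for $p=1$, where $\beta=\vartheta=0$ and $T$ is a positive multiple of $\varphi$.

Let $A=\log(1/\varepsilon)\ge1$, and suppose that $\delta\le\delta_0/A$ for a sufficiently small constant $\delta_0$. If $|\sigma|^2>4A$, then $\varphi(\sigma)\Lambda(\sigma)\le C\varepsilon$, and (14) gives $\Delta_q\ge-\varepsilon$. If $|\sigma|^2\le4A$, then $\Lambda(\sigma)\le CA$, and

$$\Delta_q(\theta)\ge\varphi(\sigma)w(\eta)^{m+1}\Big(\frac{c\vartheta}{1+|\eta|}-CAw(\eta)\Big). \tag{15}$$

For $p>m+2$, take $\beta=1$ and $\delta=\delta_0/A$. Then $\vartheta\ge1$, the right side of (15) is nonnegative, and $G(q)\ge cA^{-(m+1)}$.

For $p\le m+2$, take

$$R=\varepsilon^{-1/(m+2)},\qquad\beta=\frac{(p-1-1/A)^+}{m+1},\qquad\delta=\delta_0A^{-2}R^{\beta-1}.$$

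If $p\ge2$ and $1+|\eta|\le R$, then $\vartheta=1/A$ and $w(\eta)\le\delta_0A^{-2}/(1+|\eta|)$. The right side of (15) is again nonnegative. In the remaining cases $w(\eta)\le\delta_0A^{-2}/R$, so it is at least $-CAw(\eta)^{m+2}\ge-\varepsilon$. Finally, $R^{1/A}$ is a constant, and hence

$$G(q)\ge c\delta^{m+1}\ge cA^{-2(m+1)}\varepsilon^{\,1-p/(m+2)}.\qquad\square$$

## 5. Concluding remarks

In the quadratic example, the price of a gain is given by (1). The small gain of DBMS is not forced by its small loss: when many parameters are omitted, both can be improved at once. The method (10) that does so needs only the distance between the two fitted parameters, and so requires no refitting.

The price also depends on the decision problem. With the same data, models and estimators, a constrained decision can allow a loss that is smaller than any power of the gain. Under squared estimation error this is impossible.

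Our results concern two Gaussian models, and measure the gain where the simplified model is correct. They do not cover the assortment and newsvendor experiments of den Boer and Sierag. We have not optimized the constants in (1), and the rates (2) are established only up to $o(1)$ in the exponent.
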